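\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\title{When Inertia Matters for the Primary Control Effort in Lossy Power Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whether slowly fluctuating renewable generation calls for additional inertia has been studied analytically mostly for lossless lines and homogeneous machines. We remove both assumptions. We consider the swing equations at constant voltages, linearized about an operating point with positive synchronizing coefficients and driven by exponentially correlated noise. The primary control effort at each bus is weighted by its marginal loss factor. Losses introduce a rate $\Gamma$ that measures a circulation around the loops of the network. Our main result is that the efforts with and without inertia agree within a factor $[(1+\eta)/(1-\eta)]^2$ whenever $\eta=\sqrt{\Gamma\tau_m}+\tau_m/(2\tau_0)<1$. Here $\tau_m$ is the largest inertia-to-damping ratio and $\tau_0$ is the noise correlation time. The factor has no other dependence on the size, topology or heterogeneity of the grid. As a condition valid for all grids, the threshold $\Gamma\tau_m=1$ cannot be raised, and both terms in $\eta$ have the optimal order. The rate $\Gamma$ vanishes exactly when phase shifters cannot reduce the losses. In every other case, a finite amount of inertia added at three buses makes the effort diverge for some disturbance pattern, whatever the correlation time. In the slow limit, the comparison extends to the nonlinear equations with balanced, diffusive injections of finite amplitude.
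\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{s} wind and solar plants replace synchronous machines, transmission grids lose rotating mass just when their power injections become more variable~\cite{Ulb14}. Operators can buy that inertia back, with synchronous condensers or suitably controlled inverters, and they need to know whether variability alone is a reason to do so. The question is often posed through quadratic performance metrics. These have been computed for impulses, steps and colored noise in grids with identical or proportional machines~\cite{Teg15,Pag17,Col18}. In heterogeneous grids they have been estimated by perturbation theory~\cite{Pag19} or by comparison with homogeneous grids~\cite{Jou20}. For one of them, the primary control effort, the white-noise value is known for heterogeneous machines~\cite{Poo17}. Tyloo and Jacquod~\cite{Tyl20} computed this effort for exponentially correlated noise and a constant damping-to-inertia ratio. They found that inertia drops out at long correlation times and conjectured, with numerical support, that this persists in heterogeneous grids.

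In these works the dynamics is that of a lossless network. Ref.~\cite{Tyl20} leaves ohmic losses as an open problem and anticipates that they add to the damping of the modes. Losses make the network matrix nonsymmetric, so that the lines can feed energy into oscillations and the usual energy function is lost~\cite{Chi89}. Much less is known in that case. Plietzsch et al.~\cite{Pli19} estimated the response of lossy grids to correlated noise by neglecting cross terms between modes, and identified the role of the left null vector of the network matrix. Closed-form metrics exist for identical agents on directed graphs~\cite{Ora19}. Singular perturbation theory justifies dropping inertia when generators are strongly overdamped~\cite{Dor12}. Gholami and Sun~\cite{Gho20} gave a local stability certificate together with an unstable three-bus example, and recent works use the asymmetry of the couplings to certify stability~\cite{Kas26} or to locate eigenvalues~\cite{Kol26}. We know of no earlier result that bounds the influence of inertia on the effort of a lossy, heterogeneous and underdamped grid uniformly in its size.

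Here we prove such a bound. The setting is the linearized swing dynamics with constant voltages, positive damping and positive synchronizing coefficients. Inertialess buses are allowed, the noise is exponentially correlated, and the effort is weighted by marginal loss factors. Three time scales decide the matter: the correlation time $\tau_0$, the largest inertia-to-damping ratio $\tau_m$, and a circulation time $\Gamma^{-1}$ which is infinite without losses. Theorem~\ref{thm:main} shows that removing all inertia changes the effort by a small relative amount when $\tau_m$ is short compared to the other two. This is not an expansion about the lossless grid, since it covers cases where the nonsymmetric forces supply almost all of the effort. The comparison with $\Gamma^{-1}$ cannot be omitted. Theorem~\ref{thm:dich} shows that, unless the power flows minimize losses, added inertia can make the effort arbitrarily large, however slow the noise. Theorem~\ref{thm:nl} carries the bound over to the nonlinear dynamics, for balanced diffusive injections in the slow limit.

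Section~\ref{sec:not} fixes notation. Section~\ref{sec:model} presents the lossy model and defines $\Gamma$. Section~\ref{sec:main} contains the main results and their proofs. In Section~\ref{sec:ex}, solvable examples show in what sense the bound is optimal. Section~\ref{sec:con} concludes.

\section{Mathematical Notation}\label{sec:not}
The vector of ones is $\one$, and $p\in\mathbb{R}^n$ is called \emph{balanced} if $\one^\top p=0$. A star denotes the conjugate transpose. For a positive semidefinite matrix $B$ we set $|x|_B^2=x^*Bx$, and $B\preceq B'$ means that $B'-B$ is positive semidefinite. For real functions of time, $\langle u,v\rangle=\int_{-\infty}^{\infty}u^\top v\,\dd t$ and $\|u\|_B^2=\langle u,Bu\rangle$. An overline is an expectation. We abbreviate $\theta_{ij}=\theta_i-\theta_j$. Sums of line quantities run over existing lines only.

\section{Lossy Power Grids and their Linear Response}\label{sec:model}
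\subsection{Swing dynamics with ohmic losses}
On a connected network of $n\ge2$ buses with constant voltage amplitudes, the swing equations are~\cite{Mac08}
\begin{equation}\label{eq:swing}
m_i\dot\omega_i+d_i\omega_i=P_i-F_i(\theta),\qquad
F_i(\theta)=\sum_j\big[b_{ij}\sin\theta_{ij}+g_{ij}(1-\cos\theta_{ij})\big],
\end{equation}
with $\omega_i=\dot\theta_i$. Each line has a susceptance $b_{ij}=b_{ji}>0$ and a conductance $g_{ij}=g_{ji}\ge0$, and $\sum_iF_i$ is the total ohmic loss. The inertias $m_i\ge0$ and dampings $d_i>0$ are arbitrary.

We call an operating point $\theta^{(0)}$, with $P=F(\theta^{(0)})$, \emph{regular} if the synchronizing coefficients
\begin{equation}\label{eq:w}
w_{ij}=b_{ij}\cos\theta^{(0)}_{ij}+g_{ij}\sin\theta^{(0)}_{ij}
\end{equation}
are positive for both orientations of every line. This usual assumption~\cite{Gho20} is made throughout. The Jacobian $\mathbb{L}$ of $F$ is then the Laplacian of a strongly connected directed graph, with $\mathbb{L}_{ij}=-w_{ij}$ and $\mathbb{L}_{ii}=\sum_jw_{ij}$. Its proper principal submatrices are invertible with nonnegative inverses, and there is a unique positive vector $\pi$ with $\pi^\top\mathbb{L}=0$ and $\sum_i\pi_i=n$~\cite{Ber94}.

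To first order, a change $\delta P$ of the injections leaves the stationary frequency unchanged exactly when $\sum_i\pi_i\delta P_i=0$. The $\pi_i$ are therefore the marginal loss factors, which give the value of a unit of power at each bus. Without losses they all equal one.

We linearize Eq.~\eqref{eq:swing} in $y=\theta-\theta^{(0)}$ and multiply row $i$ by $\pi_i$. This gives
\begin{equation}\label{eq:lin}
M\ddot y+D\dot y+Ly=f,
\end{equation}
with $M=\mathrm{diag}\{\pi_im_i\}$, $D=\mathrm{diag}\{\pi_id_i\}$, $L_{ij}=\pi_i\mathbb{L}_{ij}$ and $f_i=\pi_i\delta P_i$. Note that $L\one=L^\top\one=0$.

\subsection{Circulation rate and stability}
As is standard for nonreversible Markov chains, we split $L=S+A$ into its symmetric and antisymmetric parts. Their off-diagonal entries are $-c_{ij}$ and $-J_{ij}$, where
\begin{equation}
c_{ij}=\tfrac12(\pi_iw_{ij}+\pi_jw_{ji}),\qquad J_{ij}=\tfrac12(\pi_iw_{ij}-\pi_jw_{ji}).
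\end{equation}
The matrix $S$ is an ordinary Laplacian whose kernel is spanned by $\one$. Since $A\one=0$, we have $\sum_jJ_{ij}=0$, so that $J$ circulates around loops. We define the \emph{circulation rate} $\Gamma$ as the smallest number with $A^\top D^{-1}A\preceq\Gamma S$. Equivalently, it is the best constant in
\begin{equation}\label{eq:Gamma}
|x^*Ay|\le\sqrt{\Gamma}\,|x|_D\,|y|_S,\qquad x,y\in\mathbb{C}^n.
\end{equation}
It does not depend on inertia. For real vectors $x^\top Ay=\sum_{i<j}J_{ij}(x_i+x_j)(y_i-y_j)$, and the Cauchy--Schwarz inequality gives the bus-by-bus estimate
\begin{equation}\label{eq:local}
\Gamma\le\max_i\frac{2}{\pi_id_i}\sum_j\frac{J_{ij}^2}{c_{ij}}.
\end{equation}
We further set
\begin{equation}
\tau_m=\max_i\frac{m_i}{d_i},\qquad \epsilon=\sqrt{\Gamma\tau_m},
\end{equation}
so that $|x^*My|\le\tau_m|x|_D|y|_D$.

The modes of Eq.~\eqref{eq:lin} are the zeros of $\det Z(s)$, where $Z(s)=s^2M+sD+L$. The adjugate of $L$ is a nonzero multiple of $\one\one^\top$. Hence $s=0$ is always a simple zero, and the residue of $Z(s)^{-1}$ there is $\one\one^\top/(\one^\top D\one)$. We call the grid \emph{stable} if there is no other zero with $\mathrm{Re}\,s\ge0$. Unforced solutions then converge exponentially to multiples of $\one$. We need the following elementary criterion.

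\begin{prop}\label{prop:stab}
\textit{If $\epsilon<1$, the grid is stable. In particular, the grid with $M=0$ is always stable.}
\end{prop}
\begin{IEEEproof}
Let $Z(s)x=0$ with $|x|_D=1$, $s=r+\ii\nu$ and $r\ge0$. The real and imaginary parts of $x^*Z(s)x=0$ are
\[
|x|_M^2(r^2-\nu^2)+r+|x|_S^2=0,\qquad \nu(1+2r|x|_M^2)+\mathrm{Im}\,x^*Ax=0.
\]
With Eq.~\eqref{eq:Gamma} they imply
\begin{equation}\label{eq:roots}
r+|x|_S^2\le\tau_m\nu^2,\qquad \nu^2\le\Gamma|x|_S^2.
\end{equation}
Thus $\nu^2\le\epsilon^2\nu^2$. For $\epsilon<1$ this forces $\nu=0$ and then $r=0$.
\end{IEEEproof}

\textit{Remark 1: The condition $\epsilon<1$ does not require overdamping. For constant $m_i/d_i$, Eq.~\eqref{eq:local} gives $\epsilon^2\le\max(J_{ij}/c_{ij})^2\cdot\max(2m_i\mathbb{L}_{ii}/d_i^2)$. The certificate of Ref.~\cite{Gho20} asks that the second factor be at most one. The first factor is below one and tends to zero with the losses.}

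\section{Inertia, Losses and Control Effort}\label{sec:main}
\subsection{Measuring the effort}
Let the disturbance be stationary, with zero mean and
\begin{equation}\label{eq:noise}
\overline{f(t)f(t')^\top}=\Sigma\,e^{-|t-t'|/\tau_0},\qquad \Sigma=\sum_kp_kp_k^\top.
\end{equation}
It need not be Gaussian, and its spatial covariance $\Sigma$ is arbitrary. For a stable grid we consider the steady-state effort
\begin{equation}\label{eq:P}
\cP_M=\sum_i\pi_id_i\,\overline{\omega_i^2}
=\frac{2}{\tau_0}\sum_k\int_{-\infty}^{\infty}\frac{\nu^2\,|Z(\ii\nu)^{-1}p_k|_D^2}{\nu^2+\tau_0^{-2}}\,\frac{\dd\nu}{2\pi}.
\end{equation}
This is the primary control effort of Ref.~\cite{Poo17}, with each bus counted at its marginal value. We write $\cP_0$ for the effort of the same lossy grid with all inertia removed.

For $\Sigma=pp^\top$ with $p$ balanced, monotone convergence gives
\begin{equation}\label{eq:E}
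\lim_{\tau_0\to\infty}\frac{\tau_0}{2}\cP_M=\cE_M(p)\equiv\int_{-\infty}^{\infty}|Z(\ii\nu)^{-1}p|_D^2\,\frac{\dd\nu}{2\pi}<\infty.
\end{equation}
By Plancherel's theorem, $\cE_M(p)$ is also the total effort $\|\omega\|_D^2$ that follows a step of size $p$ in $f$.

Ref.~\cite{Tyl20} subtracts the average frequency before squaring. The corresponding centered effort is $\cP^c_M=\overline{|Q\omega|_D^2}$, with $Q=I-\one\one^\top D/d_{\rm tot}$ and $d_{\rm tot}=\one^\top D\one$. Without losses it is the metric of that paper.

\subsection{Long correlation times}
Write $\rho(x)=(1+x)/(1-x)$.

\begin{thm}\label{thm:main}
\textit{Consider Eq.~\eqref{eq:lin} at a regular operating point, with the noise of Eq.~\eqref{eq:noise}. Suppose that}
\begin{equation}
\eta\equiv\sqrt{\Gamma\tau_m}+\frac{\tau_m}{2\tau_0}<1.
\end{equation}
\textit{Then the grid is stable and, for every $\Sigma$,}
\begin{equation}\label{eq:main}
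\rho(\eta)^{-2}\,\cP_0\le\cP_M\le\rho(\eta)^2\,\cP_0.
\end{equation}
\textit{Moreover, the responses $y$ and $\tilde y$ to the same noise with and without inertia satisfy, in the steady state,}
\begin{equation}\label{eq:angles}
\overline{|y-\tilde y|_S^2}\le\tau_m\sqrt{\cP_M}\big(\sqrt{\cP_M}+\sqrt{\cP_0}\big).
\end{equation}
\end{thm}

\begin{cor}\label{cor:slow}
\textit{If $\epsilon<1$, then for every balanced $p$,}
\begin{equation}\label{eq:slow}
\rho(\epsilon)^{-2}\,\cE_0(p)\le\cE_M(p)\le\rho(\epsilon)^2\,\cE_0(p).
\end{equation}
\end{cor}

\begin{cor}\label{cor:cent}
\textit{Let $\eta<1$, $M\ne0$ and $\Sigma\preceq\sigma^2D$. Let $\lambda_2$ be the smallest nonzero eigenvalue of $D^{-1}S$. Let $\tau_{\rm av}$ and $h\tau_{\rm av}$ be the mean and standard deviation of $m_i/d_i$ under the weights $\pi_id_i/d_{\rm tot}$. Then}
\begin{equation}\label{eq:cent}
\rho(\eta)^{-1}\sqrt{\cP_0^c}-R\le\sqrt{\cP_M^c}\le\rho(\eta)\sqrt{\cP_0^c}+R,\qquad
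R=\frac{2\rho(\epsilon)\,h\,\sigma}{\sqrt{\lambda_2\tau_0}}.
\end{equation}
\end{cor}

The two responses cannot be compared frequency by frequency, because a grid with inertia can have sharp resonances that disappear with it. The proof shows instead that the difference of the efforts is controlled by the difference of the \emph{angles}. That difference is small even when the frequencies are very different.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Stability follows from Proposition~\ref{prop:stab}. It suffices to treat $\Sigma=pp^\top$. The general case follows by summing over $k$, with the Cauchy--Schwarz inequality for Eq.~\eqref{eq:angles}.

\emph{Step 1: an equivalent deterministic input.} Set $r=1/\tau_0$. Take $f(t)=pe^{rt}$ for $t<0$ and $f(t)=0$ for $t>0$. Let $y$ be the solution of Eq.~\eqref{eq:lin} that equals $Z(r)^{-1}pe^{rt}$ for $t\le0$, and let $\tilde y$ be its counterpart for $M=0$. Define
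\[
\omega=\dot y,\qquad\tilde\omega=\dot{\tilde y},\qquad\xi=y-\tilde y,\qquad a=\|\omega\|_D,\qquad\tilde a=\|\tilde\omega\|_D.
\]
The Fourier transform of $f$ is $p/(r-\ii\nu)$. Comparing with Eq.~\eqref{eq:P}, we get $\cP_M=2ra^2$ and $\cP_0=2r\tilde a^2$. In the same way, the left-hand side of Eq.~\eqref{eq:angles} equals $2r\|\xi\|_S^2$.

The functions $y$, $\tilde y$ and $M\omega$ are continuous at $t=0$. Since $\frac{\dd}{\dd t}\one^\top(M\omega+Dy)=\one^\top f$, both $y$ and $\tilde y$ converge to $(\tau_0\one^\top p/d_{\rm tot})\one$ as $t\to\infty$. Hence $\xi$, $\omega$ and $\tilde\omega$ decay exponentially at both ends, and the integrations by parts below have no boundary terms.

\emph{Step 2: the difference of the efforts.} Pairing each equation of motion with its own frequency gives the energy balances
\begin{equation}\label{eq:energy}
a^2=\langle\omega,f\rangle-\langle\omega,Ay\rangle,\qquad
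\tilde a^2=\langle\tilde\omega,f\rangle-\langle\tilde\omega,A\tilde y\rangle.
\end{equation}
We have $\langle\omega,Ay\rangle-\langle\tilde\omega,A\tilde y\rangle=\langle\omega,A\xi\rangle+\langle\dot\xi,A\tilde y\rangle$. Integration by parts and antisymmetry give $\langle\dot\xi,A\tilde y\rangle=-\langle\xi,A\tilde\omega\rangle=\langle\tilde\omega,A\xi\rangle$. Therefore
\begin{equation}\label{eq:diff}
a^2-\tilde a^2=\langle\dot\xi,f\rangle-\langle\omega+\tilde\omega,A\xi\rangle.
\end{equation}

\emph{Step 3: the difference of the angles.} Subtracting the two equations of motion yields
\begin{equation}\label{eq:xi}
D\dot\xi+L\xi=-M\dot\omega.
\end{equation}
We pair this with $\xi$. The damping term integrates to zero and $\xi^\top A\xi=0$, so
\begin{equation}\label{eq:virial}
\|\xi\|_S^2=-\langle\xi,M\dot\omega\rangle=\langle\omega-\tilde\omega,M\omega\rangle\le\tau_m\,a(a+\tilde a).
\end{equation}
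This proves Eq.~\eqref{eq:angles}. Using Eq.~\eqref{eq:Gamma} and $\sqrt{a(a+\tilde a)}\le a+\tilde a/2$, we also obtain
\begin{equation}\label{eq:t1}
|\langle\omega+\tilde\omega,A\xi\rangle|\le\epsilon(a+\tilde a)(a+\tilde a/2)\le\epsilon(a+\tilde a)^2-\tfrac{\epsilon}{2}\,a\tilde a.
\end{equation}

\emph{Step 4: the work of the disturbance.} Only $t<0$ contributes to $\langle\dot\xi,f\rangle$. There $\tilde\omega=r\tilde y$, $\dot\xi=r\xi$ and $\dot\omega=r\omega$. Using $f=D\tilde\omega+L\tilde y$, then $L^\top=L-2A$ and Eq.~\eqref{eq:xi}, we find
\[
\dot\xi^\top f=\tilde\omega^\top(D\dot\xi+L^\top\xi)=-r\,\tilde\omega^\top M\omega-2\,\tilde\omega^\top A\xi.
\]
Still for $t<0$, multiplying Eq.~\eqref{eq:xi} by $\xi^\top$ gives
\[
|\xi|_S^2=-r|\xi|_D^2-r\,\xi^\top M\omega\le-r|\xi|_D^2+r\tau_m|\xi|_D|\omega|_D\le\tfrac14r\tau_m^2|\omega|_D^2.
\]
Let $\delta=r\tau_m$. The last two displays and Eq.~\eqref{eq:Gamma} imply $|\dot\xi^\top f|\le(\delta+\epsilon\sqrt\delta)|\omega|_D|\tilde\omega|_D$. Since $\epsilon\sqrt\delta\le\epsilon(1+\delta)/2\le\epsilon/2+\delta$, integration gives
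\begin{equation}\label{eq:t2}
|\langle\dot\xi,f\rangle|\le(2\delta+\tfrac\epsilon2)\,a\tilde a.
\end{equation}

Inserting Eqs.~\eqref{eq:t1} and \eqref{eq:t2} into Eq.~\eqref{eq:diff}, we get
\[
|a^2-\tilde a^2|\le\epsilon(a+\tilde a)^2+2\delta a\tilde a\le\eta\,(a+\tilde a)^2.
\]
Thus $|a-\tilde a|\le\eta(a+\tilde a)$, which is Eq.~\eqref{eq:main}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the corollaries]
Corollary~\ref{cor:slow} follows from Eqs.~\eqref{eq:E} and \eqref{eq:main} as $\tau_0\to\infty$. It also holds with $L^\top$ in place of $L$, since this only changes the sign of $A$.

For Corollary~\ref{cor:cent}, let $G(s)=sZ(s)^{-1}$ be the transfer matrix from $f$ to $\omega$. For a stable transfer matrix $K$, let $[K]$ be the root mean square of the $D$-norm of its output under the noise. This is a seminorm, and $\sqrt{\cP_M^c}=[QG]$. From $L\one=L^\top\one=0$ we get
\[
G(sM+D)\one=\one,\qquad\one^\top(sM+D)G=\one^\top.
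\]
For $M=0$ these identities give $QG=GQ^\top$. Theorem~\ref{thm:main}, applied to the covariance $Q^\top\Sigma Q$, therefore places $[GQ^\top]$ between $\rho(\eta)^{-1}\sqrt{\cP_0^c}$ and $\rho(\eta)\sqrt{\cP_0^c}$. It remains to show that $[QG-GQ^\top]\le R$.

The vector $u=(M/\tau_{\rm av}-D)\one$ is balanced, and $u^\top D^{-1}u=d_{\rm tot}h^2$. The two identities give
\[
QG-GQ^\top=\frac{s\tau_{\rm av}}{1+s\tau_{\rm av}}\cdot\frac{\one u^\top G-Gu\one^\top}{d_{\rm tot}}.
\]
The scalar prefactor has modulus at most one for $s=\ii\nu$. The noise spectrum is bounded by $2\sigma^2D/(\tau_0\nu^2)$, so
\[
[Gu\one^\top/d_{\rm tot}]^2\le\frac{2\sigma^2}{\tau_0d_{\rm tot}}\,\cE_M(u).
\]
The same bound holds for $\one u^\top G/d_{\rm tot}$, with $L^\top$ in place of $L$. Without inertia, the response to the step $u$ obeys $D\dot{\tilde\omega}=-L\tilde\omega$, with $\tilde\omega(0)=D^{-1}u$ and $\one^\top D\tilde\omega=0$. Hence $\frac{\dd}{\dd t}|\tilde\omega|_D^2=-2|\tilde\omega|_S^2\le-2\lambda_2|\tilde\omega|_D^2$, and $\cE_0(u)\le d_{\rm tot}h^2/(2\lambda_2)$ for both $L$ and $L^\top$. By Corollary~\ref{cor:slow}, each of the two terms has seminorm at most $R/2$.
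\end{IEEEproof}

\textit{Remark 2: Theorem~\ref{thm:main} does not require $\tau_0$ to exceed the network relaxation time $1/\lambda_2$, which can grow with the size of the grid. By linearity, Eq.~\eqref{eq:main} extends to positive mixtures of exponential correlations whose correlation times are all at least $\tau_0$.}

\textit{Remark 3: For slow unbalanced noise, $\cP_M$ is dominated by a uniform frequency shift, and Corollary~\ref{cor:cent} describes what is left. Its remainder vanishes for constant $m_i/d_i$. In general $R^2$ is $4\rho(\epsilon)^2h^2$ times the single-mode contribution $\sigma^2/(\lambda_2\tau_0)$, and we do not claim that it is always negligible. For the unweighted effort $\sum_id_i\overline{\omega_i^2}$, Eq.~\eqref{eq:main} holds with $\rho(\eta)^2$ multiplied by $\max\pi_i/\min\pi_i$.}

\subsection{Short and intermediate correlation times}
For faster noise, the effort is close to an explicit expression.

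\begin{prop}\label{prop:closed}
\textit{Let $\cW=\mathrm{tr}\,[\Sigma(M/\tau_0+D+\tau_0L)^{-1}]$. For every stable grid and every $\tau_0$,}
\begin{equation}\label{eq:closed}
(\cP_M-\cW)^2\le\Gamma\,\cP_M\,(\tau_m\cP_M+\tau_0\cW).
\end{equation}
\end{prop}
\begin{IEEEproof}
Use the input of Step 1 above. For $\Sigma=pp^\top$, direct integration gives $2r\langle\omega,f\rangle=rp^\top Z(r)^{-1}p=\cW$ and $\langle y,f\rangle=\tau_0\langle\omega,f\rangle$. Pairing Eq.~\eqref{eq:lin} with $y$ gives
\[
\|y\|_S^2=\|\omega\|_M^2-\tfrac12|y(\infty)|_D^2+\langle y,f\rangle\le\tau_ma^2+\tau_0\langle\omega,f\rangle.
\]
By Eqs.~\eqref{eq:Gamma} and \eqref{eq:energy}, $|a^2-\langle\omega,f\rangle|\le\sqrt\Gamma\,a\|y\|_S$. Summing over $k$ with the Cauchy--Schwarz inequality gives the claim.
\end{IEEEproof}

\textit{Remark 4: For $\Gamma=0$ one has $\cP_M=\cW$. Without losses and for constant $m_i/d_i$, this is the mode sum of Ref.~\cite{Tyl20} with the zero mode included. If the noise acts only on buses with inertia, then $\cW\sim\tau_0\sum_i\pi_i\overline{\delta P_i^2}/m_i$ as $\tau_0\to0$, which is the weighted form of the white-noise result of Ref.~\cite{Poo17}. For $\epsilon<1$, the limit points of $\cP_M/\cW$ as $\tau_0\to0$ lie between $1/(1+\epsilon)$ and $1/(1-\epsilon)$.}

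\subsection{Operating points where slow noise does not see inertia}
We now determine when inertia drops out exactly. Imagine an ideal phase shifter on every line, so that the angles $\theta_{ij}=-\theta_{ji}$ in $F$ become independent variables. We call the operating point \emph{loss-optimal} if no choice of these variables that keeps $F_1,\dots,F_{n-1}$ fixed lowers the total loss $\sum_iF_i$. Freeing the line angles in this way is a familiar device in optimal power flow~\cite{Far13}.

\begin{thm}\label{thm:dich}
\textit{Fix a regular operating point and any dampings $d_i>0$. The following are equivalent.}
\begin{enumerate}
\item[(i)] \textit{$\Gamma=0$.}
\item[(ii)] \textit{Around every oriented loop, $\sum\mathrm{artanh}\big[(g_{ij}/b_{ij})\tan\theta^{(0)}_{ij}\big]=0$.}
\item[(iii)] \textit{The operating point is loss-optimal.}
\item[(iv)] \textit{For every inertia distribution, the grid is stable and $\cE_M(p)=\cE_0(p)$ for all balanced $p$.}
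\end{enumerate}
\textit{If they fail, let $M$ be any stable inertia distribution. Then there are a diagonal $N\succeq0$ supported on three buses, a finite $\mu_*>0$ and a balanced $p$ with the following property. The grid with inertia $M+\mu N$ is stable for $0\le\mu<\mu_*$. As $\mu\uparrow\mu_*$, $\cE_{M+\mu N}(p)$ tends to infinity, and so does $\cP_{M+\mu N}$ for $\Sigma=pp^\top$ and every $\tau_0$.}
\end{thm}
\begin{IEEEproof}
Condition (i) says that $\pi_iw_{ij}=\pi_jw_{ji}$ on every line. The summand in (ii) equals $\frac12\ln(w_{ij}/w_{ji})$. Their equivalence is thus Kolmogorov's criterion~\cite{Kel79}: detailed balance holds if and only if the product of the rates around each loop is the same in both directions.

\emph{Equivalence of (i) and (iii).} We have $\sum_i\pi_iF_i=\sum_{i<j}\phi_{ij}(\theta_{ij})$, where
\[
\phi_{ij}(x)=(\pi_i-\pi_j)b_{ij}\sin x+(\pi_i+\pi_j)g_{ij}(1-\cos x),\qquad\phi_{ij}'(\theta^{(0)}_{ij})=2J_{ij}.
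\]
With $F_1,\dots,F_{n-1}$ fixed, any change of this sum is $\pi_n$ times the change of the total loss. If $J_{ij}=0$, then $\phi_{ij}''(\theta_{ij}^{(0)})=(\pi_i+\pi_j)g_{ij}/\cos\theta_{ij}^{(0)}$. This is nonnegative, because $2b_{ij}\cos\theta^{(0)}_{ij}=w_{ij}+w_{ji}>0$. A critical point of a sinusoid with nonnegative second derivative is a global minimum, so (i) implies (iii).

If some $J_{ij}\ne0$, shift the phase of that line by a small $\varphi$. By the implicit function theorem, the bus angles can be readjusted to restore $F_1,\dots,F_{n-1}$. Since $\pi^\top\mathbb{L}=0$, the readjustment does not change $\sum_i\pi_iF_i$ to first order. The loss changes by $2J_{ij}\varphi/\pi_n+O(\varphi^2)$, and (iii) fails.

Proposition~\ref{prop:stab} and Corollary~\ref{cor:slow} show that (i) implies (iv). It remains to prove the last assertion when $A\ne0$, since it contradicts (iv).

\emph{Choice of three buses.} Let $L'$ be $L$ without its last row and column. It is not symmetric, because $A\ne0$ and $A\one=0$. Choose $i,j$ with $(L'^{-1})_{ij}\ne(L'^{-1})_{ji}$, and let $K$ be the Schur complement of $L$ onto the buses $i,j,n$. The $\{i,j\}$ block of $K$ is the inverse of the $\{i,j\}$ block of $L'^{-1}$, so $K$ is not symmetric. Like $L$, it has zero row and column sums and nonpositive off-diagonal entries.

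Relabel the three buses $1,2,3$. The antisymmetric part of $K$ is a circulation $J\ne0$ around the triangle. Its symmetric part is a Laplacian with weights $k_{12},k_{23},k_{31}\ge|J|>0$. Set
\begin{equation}\label{eq:N}
N=q\,\mathrm{diag}\{k_{23}^{-1},k_{31}^{-1},k_{12}^{-1}\},\qquad q=k_{12}k_{23}+k_{23}k_{31}+k_{31}k_{12}.
\end{equation}
These are the star--triangle formulas, and they say that the symmetric part of $K$ equals $N-N\one\one^\top N/(\one^\top N\one)$. Therefore $N^{-1/2}KN^{-1/2}$ annihilates $N^{1/2}\one$, and on the orthogonal plane it is the identity plus a nonzero antisymmetric map. Its eigenvalues are $0$ and $1\pm\ii\beta$ with $\beta>0$. We have thus tuned two frequencies to coincide. This is the situation of Merkin's theorem~\cite{Mer97}, in which any circulatory force destabilizes the undamped system.

\emph{Instability for large $\mu$.} Extend $N$ by zeros, and let $Z_\mu$ correspond to the inertia $M+\mu N$. As $\mu\to\infty$, $\det Z_\mu(\zeta/\sqrt\mu)$ converges locally uniformly to $\det(\zeta^2N+L)$. This is a nonzero multiple of the $3\times3$ determinant $\det(\zeta^2N+K)$, which vanishes for $\zeta^2=-1-\ii\beta$. One of these two roots has a positive real part. By Hurwitz's theorem the grid is unstable for large $\mu$.

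\emph{Divergence.} The polynomial $\det Z_\mu(s)/s$ depends continuously on $\mu$ and does not vanish at $s=0$. By Eq.~\eqref{eq:roots}, its zeros in the closed right half-plane stay bounded for bounded $\mu$. Stability is therefore an open condition in $\mu$, and so is the existence of a zero with positive real part. Hence there is a smallest $\mu_*>0$ at which stability fails, and $Z_{\mu_*}(\ii\nu_*)$ is singular for some real $\nu_*\ne0$.

Let $\ell\ne0$ satisfy $\ell^*Z_{\mu_*}(\ii\nu_*)=0$. It is not a multiple of $\one$, because $\one^\top Z_{\mu_*}(\ii\nu_*)$ has imaginary part $\nu_*\one^\top D\ne0$. Choose a balanced $p$ with $\ell^*p\ne0$. Then $p$ is not in the range of $Z_{\mu_*}(\ii\nu_*)$, so $Z_{\mu_*}(s)^{-1}p$ has a pole at $\ii\nu_*$. The integrals in Eqs.~\eqref{eq:P} and \eqref{eq:E} are infinite at $\mu_*$. By Fatou's lemma they diverge as $\mu\uparrow\mu_*$.
\end{IEEEproof}

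\textit{Remark 5: Radial grids satisfy (ii) whatever their losses. In a meshed grid with a common ratio $g_{ij}/b_{ij}=\kappa$, the sum in (ii) around a loop without winding is $\frac13\kappa(1+\kappa^2)\sum(\theta_{ij}^{(0)})^3$ up to terms of fifth order in the angles. With unequal ratios it is in general of first order.}

\textit{Remark 6: If all $m_i>0$, the zeros of $\det Z$ add up to $-\sum_id_i/m_i$ for any $L$. In this model, losses therefore bring no net damping, contrary to the expectation of Ref.~\cite{Tyl20}. They move damping from some modes to others.}

\subsection{Fluctuations of finite amplitude}
We return to the nonlinear Eq.~\eqref{eq:swing} and let the operating point wander by a finite amount. Let $\vartheta(u)$, $0\le u\le1$, be an It\^o process,
\[
\dd\vartheta=v_0\,\dd u+\sum_{k\ge1}v_k\,\dd W_k,
\]
with finitely many independent Brownian motions $W_k$ and bounded, progressively measurable coefficients. Take $P(t)=F(\vartheta(t/\tau_0))$, so that generation balances load and losses at all times. Start Eq.~\eqref{eq:swing} at rest from $\theta(0)=\vartheta(0)$, and define
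\[
\cI_M(\tau_0)=\int_0^{\tau_0}\sum_i\pi_i\big(\vartheta(t/\tau_0)\big)\,d_i\,\omega_i(t)^2\,\dd t.
\]

\begin{thm}\label{thm:nl}
\textit{Suppose that $\vartheta$ stays in a compact set of regular operating points on which $\epsilon\le\epsilon_*<1$. As $\tau_0\to\infty$, $\cI_M(\tau_0)$ converges in probability to}
\begin{equation}\label{eq:nl}
\cI_M=\int_0^1\sum_{k\ge1}\cE_M(Lv_k)\,\dd u,
\end{equation}
\textit{where $\cE_M$ and $L$ are evaluated at $\vartheta(u)$. Almost surely, $\rho(\epsilon_*)^{-2}\cI_0\le\cI_M\le\rho(\epsilon_*)^2\cI_0$.}
\end{thm}
\begin{IEEEproof}
Let $x$ collect the errors $\theta_{in}-\vartheta_{in}$ for $i<n$ and the frequencies of the buses with inertia. In the slow time $u=t/\tau_0$,
\[
\dd x=\tau_0\big[H(\vartheta)x+O(|x|^2)\big]\dd u-B\,\dd\vartheta,\qquad x(0)=0.
\]
Here $B$ is constant, and $H$ is the matrix of Eq.~\eqref{eq:lin} with the uniform angle shift removed. It is Hurwitz by Proposition~\ref{prop:stab}. At an inertialess bus, $\omega_i=[F_i(\vartheta)-F_i(\theta)]/d_i$ is a smooth function of $(x,\vartheta)$ that vanishes at $x=0$. The integrand of $\cI_M(\tau_0)$ is therefore $x^\top C_1(\vartheta)x+O(|x|^3)$, with $C_1$ smooth and symmetric.

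For a smooth symmetric $C(\vartheta)$, let $Y(\vartheta)$ solve $H^\top Y+YH=-C$. It is smooth near the compact set. For $|x|\le1$, It\^o's formula applied to $V=x^\top Yx$ gives
\begin{equation}\label{eq:ito}
\dd V=\Big[-\tau_0x^\top Cx+\tau_0O(|x|^3)+\sum_{k\ge1}(Bv_k)^\top YBv_k+O(|x|)\Big]\dd u+\sum_{k\ge1}O(|x|)\,\dd W_k.
\end{equation}
Here and below the constants do not depend on $\tau_0$. Stop the process when $|x|$ reaches $\chi=\tau_0^{-1/8}$, or at $u=1$ if it does not, and call this time $u_*$.

First take $C=I$, so that $V$ is comparable to $|x|^2$. For large $\tau_0$, the cubic term is at most $\tau_0|x|^2/2$ up to time $u_*$. Taking expectations in Eq.~\eqref{eq:ito} gives
\begin{equation}\label{eq:apriori}
\tau_0\,\overline{\int_0^{u_*}|x|^2\,\dd u}=O(1).
\end{equation}
The drift of $V^2$ is at most $-c_1\tau_0|x|^4+c_2|x|^2\le c_3/\tau_0$, with positive constants $c_1,c_2,c_3$. Hence $\overline{V(u_*)^2}=O(1/\tau_0)$. By Markov's inequality, the probability that $|x|$ reaches $\chi$ is $O(\tau_0^{-1}\chi^{-4})=O(\tau_0^{-1/2})$.

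Now take $C=C_1$ and integrate Eq.~\eqref{eq:ito} up to $u_*$. The boundary term is $O(\chi^2)$. The cubic terms, including those in $\cI_M(\tau_0)$, are $O(\chi)$ in mean by Eq.~\eqref{eq:apriori}. The last drift term is $O(\chi)$, and so is the root mean square of the martingale. Consequently
\[
\cI_M(\tau_0)\to\int_0^1\sum_{k\ge1}(Bv_k)^\top YBv_k\,\dd u
\]
in probability. The number $(Bv)^\top YBv$ is the total effort of the linear grid released at rest from $y=v$. It equals $\cE_M(Lv)$, because $v-y(t)$ is the response to the balanced step $Lv$. This proves Eq.~\eqref{eq:nl}. Applying Corollary~\ref{cor:slow} at each $u$ gives the bounds.
\end{IEEEproof}

\textit{Remark 7: In a radial or lossless grid, $\cE_M(Lv)=|v|_S^2/2$. The limiting effort is then half the quadratic variation of the line angles $\vartheta_{ij}$, weighted by $c_{ij}$ and summed over lines. It depends on neither inertia nor damping.}

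\section{Solvable Examples}\label{sec:ex}
\subsection{Parameters for the examples}
We may specify examples directly through $M$, $D$ and $L$. Indeed, let $L$ have zero row and column sums, with off-diagonal entries that are negative on the lines and zero elsewhere. Choose $\pi_1<\dots<\pi_n$ increasing fast enough that $w_{ij}=-L_{ij}/\pi_i$ exceeds $w_{ji}$ on each line with $i<j$. Choose $\theta_1^{(0)}>\dots>\theta_n^{(0)}$ in an interval of length one. Then Eq.~\eqref{eq:w} can be solved for positive $b_{ij}$ and $g_{ij}$, so $L$ comes from a regular operating point.

\subsection{Three-bus loops}
\emph{The threshold cannot be raised.} Take any three-bus loop with $A\ne0$. Let $D=N$, as given by Eq.~\eqref{eq:N} with $K=L$, and let $M=\tau_mD$. Then $D^{-1/2}LD^{-1/2}$ is normal with eigenvalues $0$ and $1\pm\ii\beta$, and $\Gamma=\beta^2$. For $\tau_m\beta^2<1$, a residue calculation gives
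\begin{equation}\label{eq:res}
\int_{-\infty}^\infty\frac{1}{(1-\tau_m\nu^2)^2+(\nu\pm\beta)^2}\,\frac{\dd\nu}{2\pi}=\frac{1}{2(1-\tau_m\beta^2)}.
\end{equation}
Formulas of this type are known for identical agents~\cite{Ora19}. For every balanced $p$ we obtain
\begin{equation}
\cE_M(p)=\frac{\cE_0(p)}{1-\epsilon^2}.
\end{equation}
The effort grows with inertia and diverges exactly at $\epsilon=1$, where the grid ceases to be stable.

\emph{Both terms of $\eta$ have the optimal order.} With heterogeneous inertia the effect can be linear in $\epsilon$. Take
\[
D=I,\qquad M=\mathrm{diag}\{1,0,0\},\qquad S=I-\tfrac13\one\one^\top,\qquad J_{12}=J_{23}=J_{31}=J,
\]
with $J$ small, so that $\epsilon=\sqrt3|J|$. Consider the step $p=(1,-1,0)^\top$, for which $\cE_0(p)=1$. The grids with and without inertia settle to the same angles. Their final potential energies thus cancel in Step 2 of the proof of Theorem~\ref{thm:main}, and Eq.~\eqref{eq:diff} holds with $\langle\dot\xi,f\rangle=p^\top\xi(\infty)=0$.

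To first order in $J$ we may insert the responses for $J=0$. These satisfy $\omega_2-\omega_3=\tilde\omega_2-\tilde\omega_3=-e^{-t}$ and $\xi_2=\xi_3$, so that $A\xi=J(p^\top\xi)(0,1,-1)^\top$. Up to terms of order $J^2$,
\[
\cE_M(p)-\cE_0(p)=2J\int_0^\infty e^{-t}p^\top\xi\,\dd t=2J\,p^\top\big[(M+I+S)^{-1}-(I+S)^{-1}\big]p=-\tfrac{3}{10}J.
\]
Inertia changes the effort by the relative amount $\mp\frac{\sqrt3}{10}\epsilon+O(\epsilon^2)$, with a sign set by the direction of the circulation.

For the second term of $\eta$, take $\Gamma=0$, $M=\tau_mD$ and noise in a single mode of $D^{-1}S$ with eigenvalue $\lambda\le1/\tau_0$. Proposition~\ref{prop:closed} gives $\cP_0/\cP_M=1+\tau_m/[\tau_0(1+\lambda\tau_0)]\ge1+\tau_m/(2\tau_0)$.

\subsection{Long rings}
Consider a ring of $n$ buses with $D=I$, $c_{i,i+1}=1$ and $J_{i,i+1}=J$, where $0<J<1$. The matrix $L$ is normal, with eigenvalues $\lambda=2(1-\cos k)-2\ii J\sin k$ for $k\in(2\pi/n)\mathbb{Z}$. Eq.~\eqref{eq:local} gives $\Gamma\le4J^2$ for every $n$. Let $p$ be a unit vector in the real span of the two modes $k=\pm2\pi/n$. As $\tau_0\to\infty$, one has $\tau_0\cP_0\to1/\mathrm{Re}\,\lambda$ and $\tau_0\cW\to\mathrm{Re}(1/\lambda)$, so that
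\begin{equation}
\cP_0/\cW\to1+J^2\cot^2(\pi/n).
\end{equation}
On a long ring the work $\cW$ of the disturbance is a vanishing fraction of the effort, and the circulatory forces supply the rest. The energy balance that is exact without losses then fails by an unbounded factor. Theorem~\ref{thm:main} nevertheless bounds the influence of inertia uniformly in $n$, with $\epsilon\le2J\sqrt{\tau_m}$.

\subsection{Time scales in lossy grids}
Theorem~\ref{thm:main} is accurate for $\tau_0\gg\tau_m$ and Proposition~\ref{prop:closed} for $\tau_0\ll\Gamma^{-1}$, provided in both cases that $\epsilon\ll1$. The two ranges then overlap. Using $\cW$ for $\tau_0\le\tau_m\epsilon^{-2/3}$ and $\cP_0$ otherwise gives the effort at every correlation time with relative error $O(\epsilon^{2/3})$, with a universal constant.

The rate $\Gamma$ is obtained from a power flow solution and the dampings by one symmetric generalized eigenvalue problem. We have not evaluated it on real grid data, and weakly damped buses that carry circulation can make it large. The condition $\epsilon<1$ is optimal over all grids, but a particular grid may tolerate more inertia.

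\section{Conclusion}\label{sec:con}
We asked whether inertia remains irrelevant to slow power fluctuations once lines are lossy and machines are heterogeneous. For the loss-weighted primary control effort at a regular operating point, under exponentially correlated noise, it does so to an explicit accuracy when $\tau_m$ is short compared to both $\tau_0$ and $\Gamma^{-1}$. The second comparison has no counterpart in lossless models. It is automatically satisfied when the flows are loss-optimal. At any other regular operating point, adding inertia at three suitable buses can raise the effort without bound. Studies of inertia placement that use a lossless model should therefore check that $\Gamma\tau_m$ remains small. Voltage dynamics, delays in primary control, and turbulent spectra that extend beyond the frequency $1/\tau_m$ are not covered by our comparison theorem.

\end{document}
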